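# How closely lifted facets describe the weak order polytope: a sharp logarithmic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak order polytope has facet defining inequalities (FDIs) that involve arbitrarily many alternatives, so the FDIs lifted from a fixed number $k$ of alternatives do not describe it. This paper determines how close they come, uniformly in the number of alternatives. Take any valid inequality and any ranking that satisfies it at equality. We show that changing each coefficient, zeros included, by $O(1/\log k)$ times the largest one turns the inequality into a nonnegative combination of lifted FDIs that are tight at that ranking. Consequently, the $\ell_1$-distance to the polytope of a point satisfying the lifted FDIs is at most $O(1/\log k)$ times its distance to the nearest binary vector. The order $1/\log k$ is optimal in both statements. It remains optimal after adding every valid inequality with $k$ fixed alternatives and one arbitrarily large group of interchangeable alternatives, which is the format of the large classes of Escobedo and Yasmin.

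## 1. Introduction

The weak order polytope $P^n_{WO}$ is the convex hull of the characteristic vectors of all rankings of $n$ alternatives with ties allowed. In group decision-making, its FDIs are cutting planes for the consensus ranking problem. In mathematical psychology, they are the conditions under which pairwise choice probabilities arise from a random weak order (Regenwetter and Davis-Stober, 2012; Davis-Stober et al., 2018). Neither field can expect a usable complete description, since there are already 75,834 facets for $n=5$. What both need to know is how much of the polytope a manageable supply of FDIs captures.

Two such supplies are available. One enumerates the FDIs for a small number of alternatives and lifts them (Fiorini and Fishburn, 2004), as in the small instance relaxations of Christof and Reinelt (2001). The other consists of classes whose supports grow with $n$ (e.g., Doignon and Fiorini, 2002). Escobedo and Yasmin (2020) obtained five such classes by fixing one or two alternatives and treating the rest as a single group. They emphasized that these classes do not come from lifting, and conjectured that any number $k$ of fixed alternatives produces new ones. This raises the question of how well either supply approximates $P^n_{WO}$ when $k$ is fixed and $n$ is arbitrary.

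The closest earlier results are of three kinds. First, for sparse objectives over linear orders, known facets and local relaxations are weak (Goemans and Hall, 1996; Newman and Vempala, 2001; Charikar et al., 2009). Second, sampling theorems for dense problems (Goldreich et al., 1998; Alon et al., 2003) give an additive error $\varepsilon n^2$. This says nothing about points at distance $o(n^2)$ from a vertex, and hence nothing about which inequalities meet there. Third, Kenyon-Mathieu and Schudy (2007) and Karpinski and Schudy (2011) obtain relative errors for tournament-like objectives. Their results are combinatorial algorithms, and their errors are measured against the optimal cost.

This work gives a bound that holds for every objective and vanishes at the vertices, and determines its exact order. Suppose that $x$ satisfies all FDIs lifted from $k\ge3$ alternatives. We prove that
$$
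\operatorname{dist}_1(x,P^n_{WO})\le \frac{C}{\log k}\sum_{i\ne j}\min\{x_{ij},1-x_{ij}\},
$$
where $C$ is an absolute constant. This follows from a structural statement about all valid inequalities (VIs). If a VI is tight at some ranking, then a perturbation of relative size $O(1/\log k)$ in the maximum norm makes it a nonnegative combination of lifted FDIs tight at that ranking. The perturbation may alter zero coefficients, so there is no conflict with the results on sparse objectives.

We then prove a matching lower bound, which survives the addition of all VIs with $k$ fixed alternatives and one unfixed group. In this worst-case sense, the large classes improve on lifting by at most a constant factor. It also follows that $k=2^{\Theta(1/\varepsilon)}$ is necessary and sufficient for either relaxation to solve exactly all instances whose optimum is $\varepsilon$-sharp, as defined in Section 5.

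Section 2 defines the two relaxations. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 gives consequences and a conjecture. Three probabilistic lemmas are proved in the appendix.

## 2. Notation, Definitions, and Background

Let $N=[n]$ and $A_N=\{(i,j)\in N^2:i\ne j\}$. A *weak order* $W$ is a reflexive, transitive and total relation $\succeq_W$ on $N$. Its equivalence classes are its *buckets*. Its characteristic vector $x^W\in\{0,1\}^{A_N}$ has $x^W_{ij}=1$ exactly when $i\succeq_W j$, and $P^n_{WO}$ is the convex hull of these vectors. We write $f(W)$ for $f(x^W)$. Logarithms are to base 2, and all implied constants are absolute.

For a weak order $V$, define
$$
\Delta_V(x)=\sum_{x^V_{ij}=1}(1-x_{ij})+\sum_{x^V_{ij}=0}x_{ij},
\qquad
\varphi(x)=\sum_{(i,j)\in A_N}\min\{x_{ij},1-x_{ij}\}.
$$
The function $\Delta_V$ is affine with coefficients $\pm1$. On the unit cube, $\varphi(x)\le\Delta_V(x)=\|x-x^V\|_1$.

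**Definition 1.** A pair $e=\{i,j\}$ has three *states*: $i\succ j$, $i\approx j$ and $j\succ i$. A point $x$ gives them the weights $1-x_{ji}$, $x_{ij}+x_{ji}-1$ and $1-x_{ij}$. A *pair cost* is a sum $f=\sum_e f_e$, where $f_e$ is a real function of the state of $e$, extended affinely through these weights. By convention, $f_{ii}=0$.

**Lemma 1 (Lifting Lemma; Fiorini and Fishburn, 2004).** *An FDI of $P^k_{WO}$, padded with zero coefficients, is an FDI of $P^n_{WO}$ for every $n\ge k$.*

**Definition 2.** For $n\ge k\ge3$, a *$k$-lifted FDI* is an FDI of $P^k_{WO}$ placed on any $k$ alternatives of $N$. Let $Q^n_k$ be the set of points satisfying all of them.

Thus $x\in Q_k^n$ exactly when its restriction to every set of at most $k$ alternatives is a convex combination of weak orders.

**Definition 3.** A VI $\pi x\le\pi_0$ is of *Type $k$* if there are disjoint sets $\hat N,J\subseteq N$ with $|\hat N|\le k$ such that $\pi$ is supported on the pairs within $\hat N\cup J$ and is invariant under all permutations of $J$. The members of $\hat N$ are *fixed* and those of $J$ are *unfixed*. Let $T^n_k$ be the set of points satisfying all VIs of Type $k$.

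**Example 1.** The first class of Escobedo and Yasmin (2020) is
$$
\sum_{j\in J}(x_{ij}+x_{ji})-\sum_{j,j'\in J:\,j\ne j'}x_{jj'}\le 2-\frac{(|J|-1)(|J|-2)}2,\qquad i\notin J,\ |J|\ge3.
$$
It is of Type 1. Their other classes are of Type 2, and those in their first conjecture are of Type 3. The displayed inequality is an FDI of a full-dimensional polytope, so it fails somewhere on $Q^n_k$ when $|J|\ge k$. Hence some perturbation is needed before it can be derived from $k$-lifted FDIs.

Call $x$ *tie-free* if $x_{ij}+x_{ji}=1$ for all $i\ne j$.

**Lemma 2.** *Let $n>k$. Then $T^n_k\subseteq Q^n_{k+1}$, and every tie-free point of $Q^n_{k+1}$ lies in $T^n_k$.*

*Proof.* Taking $|J|=1$ gives the inclusion. Now let $x\in Q^n_{k+1}$ be tie-free, and let $(\pi,\pi_0)$ be of Type $k$. We may assume $J\ne\emptyset$. Choose $j\in J$ uniformly, and draw a linear order of $\hat N\cup\{j\}$ whose mean is the restriction of $x$. Replace $j$ by all of $J$, in any strict order. By the symmetry of $\pi$, the resulting order has expected value $\pi x$. Hence $\pi x\le\pi_0$. ∎

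## 3. Decomposing Valid Inequalities

We split a VI according to the distances between alternatives in a ranking at which it is tight. Each piece is then derived from random sets of $k$ alternatives. The use of single-alternative moves and randomly placed intervals follows Kenyon-Mathieu and Schudy (2007). The difference here is that every error must be charged to $\Delta_V(x)$, however small that quantity is.

### 3.1. Building Blocks

**Lemma 3 (Insertion).** *Let $V$ and $W$ be weak orders on a disjoint union $U_0\cup M$. Suppose that each element of $U_0$ lies in at most $D$ pairs within $U_0$ on which $V$ and $W$ disagree. Then some weak order $W'$ agrees with $V$ on $U_0$, agrees with $W$ on $M$, and, for each $u\in M$, disagrees with $W$ on at most $3D$ pairs containing $u$.*

*Proof.* For $u\in M$, let $S$ be the first bucket of $V|_{U_0}$ containing some $j$ with $u\succeq_W j$. Assign a position to $u$ as follows.

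- If there is no such bucket, put $u$ in the gap after the last bucket.
- If $j\in S$ can be chosen with $u\succ_W j$, choose it so and put $u$ in the gap just before $S$.
- Otherwise, tie $u$ with $S$.

In the first case, all relations between $u$ and $U_0$ agree with $W$. In the second, a wrong relation with $j'$ means that $j\succeq_V j'$ and $j'\succeq_W u\succ_W j$. In the third, $u\approx_W j$, and a wrong relation means either that $j'\approx_V j$ and $j'\succ_W j$, or that $j\succ_V j'$ and $j'\succeq_W j$. So every wrong relation gives a disagreement on $\{j,j'\}$, and $u$ has at most $D$ wrong relations. Moreover, if $u\succeq_W u'$, the position of $u$ is no later than that of $u'$.

Suppose that a bucket $S$ receives two elements of $M$ that are not tied in $W$. Each member of $S$ has a wrong relation with at least one of them, so $|S|\le2D$. For each such $S$, move all the elements it received to the gap just before it. Each of them gains at most $2D$ wrong relations. Finally, arrange the elements within each gap according to $W$. ∎

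For a pair cost $f$ and a list $X=(X_1,\dots,X_k)$ of alternatives, possibly with repetitions, write $f_X=\sum_{a<b}f_{X_aX_b}$. A weak order of the alternatives induces one of the entries of $X$, with repeated entries tied. Let $\Phi_f(X)$ be the minimum of $f_X$ over *all* weak orders of the $k$ entries.

The next two lemmas adapt known arguments to weak orders. Their proofs are in the appendix.

**Lemma 4 (Sampling).** *Let $f$ be a pair cost on a finite set $U$, with $|f_e|\le1$ and $f(W)\ge0$ for all weak orders $W$. If $k\ge4$ and $X_1,\dots,X_k$ are independent and uniform on $U$, then $\mathbb E\,\Phi_f(X)\ge-O(k^{7/4}\sqrt{\log k})$.*

**Lemma 5 (Pivoting).** *For every $x\in Q^n_3$ there is a weak order $V$ with $\Delta_V(x)\le8\varphi(x)$.*

### 3.2. Window Constructions and Proofs

**Theorem 1 (Decomposition).** *There is a constant $C_1$ with the following property. Let $n\ge k\ge3$, let $\pi x\le\pi_0$ be a VI of $P^n_{WO}$, and let $V$ be a weak order with $\pi x^V=\pi_0$. Then*
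$$
\pi x-\frac{C_1\|\pi\|_\infty}{\log k}\,\Delta_V(x)\le\pi_0 \tag{1}
$$
*holds on $Q^n_k$, and it is a nonnegative combination of $k$-lifted FDIs that are tight at $x^V$.*

We prepare the proof with four lemmas. Assume $\|\pi\|_\infty=1/2$, and write $h=\pi_0-\pi x$ as a pair cost with $h_e(V)=0$. Let $y_e$ be the indicator that the state of $e$ differs from its state in $V$. Then $h(W)\ge0$ for every weak order $W$. On $Q^n_k$ we also have
$$
|h_e|\le y_e,\qquad \sum_e y_e\le\Delta_V. \tag{2}
$$

Label the alternatives so that the buckets of $V$, in order, are consecutive intervals of $[n]$. The *span* of $i$ and $j$ is the smallest union of consecutive buckets containing both. Let $d(i,j)$ be its size, with $i=j$ allowed. For every $m$ in this span, $d(i,m)$ and $d(m,j)$ are at most $d(i,j)$, and transitivity gives
$$
y_{ij}(W)\le y_{im}(W)+y_{mj}(W). \tag{3}
$$

A *window* is a nonempty union $U$ of consecutive buckets. Any weak order $W$ on $U$ extends to $N$ so that all other pairs keep their states in $V$. Therefore
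$$
\sum_{e\subseteq U}h_e(W)\ge0. \tag{4}
$$

Fix a window $U$ and a real *scale* $s>0$. Call a pair *far* if $d(e)>s$, and *near* otherwise. Put $\omega_e=s/d(e)$ if $d(e)>s/4$, and $\omega_e=0$ otherwise. Define two pair costs on $U$:
$$
h^s=\sum_{e\subseteq U,\ e\text{ far}}h_e,\qquad \Omega=\sum_{e\subseteq U}\omega_e\,y_e .
$$
Our aim is to prove $h^s\ge-O(\Omega)$ on $Q_k^n$. This error is useful because, for each pair, the weights $\omega_e$ have a bounded sum over all dyadic scales.

**Definition 4.** Let $\sigma>0$ and $t=\sigma s$. A list $X$ of members of $U$ is *$\sigma$-even* if every interval $I\subseteq U$ contains $\sigma|I|$ entries, up to an error of $t/16$. Given a weak order $W$ on $U$, entry $a$ is *mobile* if
$$
\rho_a:=\sum_b\omega_{X_aX_b}\,y_{X_aX_b}(W)\ge t/8,
$$
and *stationary* otherwise.

**Lemma 6.** *Let $X$ be $\sigma$-even, and let $\ell$ entries be mobile for $W$. Then:*

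*(a) $\ell t\le16\,\Omega_X(W)$;*

*(b) each entry is near at most $3t$ entries;*

*(c) $W$ agrees with $V$ on every far pair of stationary entries.*

*Proof.* Part (a) follows from $\sum_a\rho_a=2\Omega_X(W)$. For (b), the alternatives near a given one form a possibly empty interval of size at most $2s$.

For (c), suppose that $i=X_a$ and $j=X_b$ satisfy $y_{ij}(W)=1$ and $d=d(i,j)>s$. Within their span, the alternatives $m$ with $d(i,m)\le s/4$ form an interval of size at most $s/4$. The same holds for $j$. The number of entries in the span but outside these two intervals is at least
$$
\sigma d-\frac t2-\frac{3t}{16}\ge\frac5{16}\sigma d .
$$
By (3), each of them contributes at least $s/d$ to $\rho_a+\rho_b$. Thus $\rho_a+\rho_b\ge5t/16$, so $a$ or $b$ is mobile. ∎

**Lemma 7.** *Every weak order $W$ on $U$ satisfies $h^s(W)+336\,\Omega(W)\ge0$.*

*Proof.* List each member of $U$ once. This list is $1$-even, with $t=s$. By Lemma 6, we may apply Lemma 3 with $M$ the set of mobile alternatives and $D=3s$. Let $W'$ be the resulting weak order.

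Compare $\sum_{e\subseteq U}h_e(W')$ with $h^s(W)$. Pairs of stationary alternatives contribute zero to both. Each mobile alternative lies in at most $3s$ near pairs, each contributing at most 1 to the difference. It also lies in at most $9s$ pairs on which $W'$ and $W$ disagree, each contributing at most 2. By (4) and Lemma 6(a),
$$
h^s(W)\ge-21s\ell\ge-336\,\Omega(W).\qquad∎
$$

Now suppose that $1\le R\le k^{1/10}$ and $|U|\le Rs$. Let $X_1,\dots,X_k$ be independent and uniform on $U$. Set $\sigma=k/|U|$, so that $t=\sigma s\ge k^{9/10}$. Call $X$ *good* if the following hold.

- **(G1)** $X$ is $\sigma$-even.
- **(G2)** $\sum_b h_{X_aX_b}(W')\ge-t$ for every entry $a$ and every weak order $W'$ on $U$ that agrees with $V$ on $U\setminus\{X_a\}$.
- **(G3)** $h^s_X(W)+336\,\Omega_X(W)\ge-t^2$ for every weak order $W$ on $U$.

**Lemma 8.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, the list $X$ is good with probability at least $1-1/R$, conditionally on any values of any two entries.*

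This follows from Lemmas 4 and 7 by concentration; see Appendix A.3. The next lemma removes the additive errors in (G2) and (G3).

**Lemma 9 (Window inequality).** *If $k\ge k_0$, $1\le R\le k^{1/10}$ and $|U|\le Rs$, then $h^s(x)+385\,\Omega(x)\ge0$ for all $x\in Q^n_k$.*

*Proof.* We first show that, for a good list $X$, every weak order $W$ on $U$ satisfies
$$
h^s_X(W)\ge-384\,\Omega_X(W). \tag{5}
$$
Let $\ell$ be the number of mobile entries. If $\ell\ge t$, then $t^2\le16\,\Omega_X(W)$ by Lemma 6(a), and (G3) gives (5).

Suppose that $\ell<t$, and consider a mobile entry $a$ with $X_a=i$. All entries equal to $i$ are mobile. Apply Lemma 3 to the stationary entries, with $M=\{a\}$ and $D=3t$. It gives a position for $i$ among these entries, ordered by $V$, that disagrees with $W$ on at most $9t$ of them. Extend this to a weak order $W'$ on $U$ that agrees with $V$ on $U\setminus\{i\}$.

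In the sum in (G2), discard the mobile entries, discard the near entries, and then replace $W'$ by $W$. This gives
$$
\sum_{b\text{ stationary and far from }a}h_{X_aX_b}(W)\ge-t-\ell-3t-18t\ge-23t .
$$
Pairs of mobile entries contribute at least $-\ell^2/2\ge-\ell t$ to $h^s_X(W)$. Pairs of stationary entries contribute zero. Hence $h_X^s(W)\ge-24\ell t$, and Lemma 6(a) gives (5).

For an arbitrary list we have $h^s_X(W)\ge-R\,\Omega_X(W)$, because $\omega_e\ge1/R$ on far pairs in $U$. Consequently,
$$
h^s_X+\bigl(384+R\cdot\mathbf 1[X\text{ is not good}]\bigr)\,\Omega_X\ge0
$$
is always a VI. It involves at most $k$ alternatives, so it holds at $x$. Take expectations term by term, conditioning on the two entries in each term. Lemma 8 and $y_e(x)\ge0$ give
$$
\frac{k(k-1)}{|U|^2}\bigl(h^s(x)+385\,\Omega(x)\bigr)\ge0.\qquad∎
$$

*Proof of Theorem 1.* Let $x\in Q_k^n$. For bounded $k$, inequality (1) follows from (2) by enlarging $C_1$. We may therefore assume that $k\ge k_0$ and $r:=\lfloor(\log k)/10\rfloor\ge1$. Put $R=2^r$.

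For each $s=2^p$ with integer $p\ge-r$, partition $\mathbb Z$ into intervals of $Rs$ integers, with a uniformly random shift. The buckets wholly contained in one interval form a window, if there are any. A pair $e$ lies within one of these windows with probability
$$
\theta_e(s)=\max\Bigl\{0,\ 1-\frac{d(e)-1}{Rs}\Bigr\}.
$$
Sum Lemma 9 over the windows, average over the shift, and sum over $s$. Only finitely many terms are nonzero.

The coefficient of $h_e(x)$ is the sum of $\theta_e(s)$ over the $r$ scales with $s<d(e)\le Rs$. By summing a geometric series, it lies in $[r-2,r]$. The coefficient of $y_e(x)$ is at most
$$
385\sum_{s<4d(e)}\frac{s}{d(e)}\le 385\cdot8 .
$$
Using (2), we obtain $r\,h(x)\ge-3082\,\Delta_V(x)$. This proves (1).

Finally, (1) is tight at $x^V\in Q_k^n$. By linear programming duality, it is a nonnegative combination of the defining inequalities of $Q_k^n$ that are tight there. ∎

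**Theorem 2 (Distance to the polytope).** *There is a constant $C_2$ such that, for all $n\ge k\ge3$ and $x\in Q^n_k$,*
$$
\operatorname{dist}_1(x,P^n_{WO})\le\frac{C_2}{\log k}\,\varphi(x).
$$

*Proof.* Let $\varepsilon=C_1/\log k$, and take $V$ from Lemma 5. It suffices to bound the distance by $4\varepsilon\Delta_V(x)$. This is immediate if $\varepsilon\ge1/2$, so assume otherwise.

Let $\|\pi\|_\infty\le1$, and let $W$ maximize $\pi x^W-2\varepsilon\Delta_V(W)$. This affine objective has coefficients of absolute value at most 2. Theorem 1, applied at $W$, gives
$$
\pi x-2\varepsilon\Delta_V(x)-\pi x^W+2\varepsilon\Delta_V(W)\le2\varepsilon\Delta_W(x)\le2\varepsilon\bigl(\Delta_V(x)+\Delta_V(W)\bigr).
$$
Hence $\pi x-\max_{z\in P^n_{WO}}\pi z\le4\varepsilon\Delta_V(x)$. The supremum of the left-hand side over $\|\pi\|_\infty\le1$ is the $\ell_1$-distance from $x$ to $P^n_{WO}$. ∎

## 4. Constructing Inequalities That Attain the Bound

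The logarithm in Section 3 is the number of scales that one sample covers. This section shows that the loss is unavoidable, even when a group of unfixed alternatives is allowed.

**Theorem 3 (Optimality).** *There is a constant $c>0$ with the following property. For every $k\ge3$ there are $n=O(k^{1.3})$, a VI $\pi x\le\pi_0$ of $P^n_{WO}$ that is tight at a linear order $V$, and a tie-free point $x^*\in T^n_k$ such that*
$$
\pi x^*-\pi_0\ge\frac{c\,\|\pi\|_\infty}{\log k}\,\Delta_V(x^*)>0 .
$$
*In particular, $\operatorname{dist}_1(x^*,P^n_{WO})\ge c\,\varphi(x^*)/\log k>0$.*

The construction uses a binary tree. The point $x^*$ has a deficit at the root, and a linear identity lets us transfer that deficit to any half of the leaves. A small set of alternatives misses half of the leaves, so it cannot detect the deficit.

### 4.1. Ranking Structures on a Tree

We first encode Boolean variables and some of their products by rankings. Maksimenko (2017) showed that Boolean quadric polytopes are faces of linear ordering polytopes. We need a different encoding, in which each alternative crosses few others.

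Let $H=\lceil\log(2k+2)\rceil$. The *nodes* are the binary strings $a$ of length $|a|\le H$. The root is the empty string $o$, the leaves have length $H$, and $\bar b$ denotes the parent of $b$.

Each node $a$ owns an alternative $u_a$. For each $b\ne o$, the node $\bar b$ also owns a set $Z_b$ of four alternatives. All these alternatives are *movers*. Each mover $v$ has four private *markers* $m_1(v),\dots,m_4(v)$, owned by the same node. Its *home cell* is the place between $m_1(v)$ and $m_2(v)$. Its *away cell* is the place between $m_3(v)$ and $m_4(v)$.

Create a *station* for every string of length at most $H+1$. Order the stations so that those beginning with $a0$ precede $a$, and those beginning with $a1$ follow it. Put the home cells of the movers of $a$ side by side at station $a0$. Put their away cells, in the same order, at station $a1$. This orders all the markers.

For a set $A$ of movers, let $W_A$ be the linear order in which the members of $A$ occupy their away cells and all other movers are at home. Let $\xi_v$ be the indicator of $v\in A$. These orders have three properties.

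- **(P1)** Each coordinate of $x^{W_A}$ depends on at most two of the $\xi_v$. It is therefore a polynomial of degree at most two in them.
- **(P2)** Call two movers *related* if their owners are equal or adjacent. The cells of related movers alternate. If $v$ has the earlier home cell, their order is home$(v)$, home$(v')$, away$(v)$, away$(v')$. Hence $x^{W_A}_{v'v}=\xi_v(1-\xi_{v'})$.
- **(P3)** Every cell or marker between the two cells of a mover of $a$ is owned by $a$, its parent, or a descendant of $a$.

Property (P2) follows from the station order $a00,\ a0,\ a01,\ a10,\ a1,\ a11$. For (P3), every station from $a0$ to $a1$ begins with $a$.

Put $w_a=6^{H-|a|}$ and abbreviate $\xi_{u_a}$ to $\xi_a$. For $b\ne o$, let
$$
\zeta_b=\sum_{z\in Z_b}\xi_z,\qquad \lambda_b=\zeta_b-3\xi_{\bar b}-\xi_b .
$$
Let $E(a)$ consist of the non-root nodes among $a$ and its children. These index the tree edges at $a$. We join copies of the hypermetric inequality $\lambda_b(\lambda_b-1)\ge0$ (see Deza and Laurent, 1997) by setting
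$$
F=\sum_a w_a\Bigl(\xi_a+\sum_{\{b,b'\}\subseteq E(a),\ b\ne b'}\zeta_b\zeta_{b'}\Bigr)+\sum_{b\ne o}w_b\Bigl(\frac{\lambda_b(\lambda_b-1)}2-6\xi_{\bar b}-\xi_b\Bigr). \tag{6}
$$

**Lemma 10.** *We have $F(A)\ge0$ for every $A$, with $F(\emptyset)=0$ and $F(\{u_o\})=6^H$. For $Z\subseteq Z_b$, the function $F$ vanishes at $Z\cup\{u_{\bar b}\}$ if $|Z|=3$, and at $Z\cup\{u_b\}$ if $|Z|=2$.*

*Proof.* If $\zeta_b=0$, the term for $b$ in the last sum of (6) equals $3w_b\xi_{\bar b}\xi_b\ge0$. If $\zeta_b>0$, it is at least $-w_{\bar b}\xi_{\bar b}-w_b\xi_b$, with equality when $\lambda_b\in\{0,1\}$. These two observations give the stated values.

Let $t_a$ count the $b\in E(a)$ with $\zeta_b>0$. The same observations give
$$
F\ge\sum_a w_a\Bigl((1-t_a)\xi_a+\binom{t_a}2\Bigr)\ge0.\qquad∎
$$

Now replace each alternative owned by a node of depth $p$ by $n_p=\lceil6^{(H-p)/2}\rceil$ copies. In $W_A$, keep these copies consecutive and in a fixed order. Since $\sqrt6>2$,
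$$
\sum_{q=p}^H2^{q-p}n_q=O(n_p). \tag{7}
$$
The total number of alternatives is thus $n=O(6^{H/2})=O(k^{1.3})$.

**Lemma 11.** *There is an affine function $g$, whose linear coefficients are $O(1)$, such that $g\ge0$ on $P^n_{WO}$ and $g(W_A)=F(A)$ for all $A$.*

*Proof.* First consider arbitrary linear orders of the alternatives before copying. Define
$$
\xi_v=x_{m_3(v)v},\qquad \chi_v=1-x_{m_1(v)v}+x_{m_2(v)v}-x_{m_3(v)v}+x_{m_4(v)v}.
$$
On the orders $W_A$, this agrees with the earlier meaning of $\xi_v$. We always have $\chi_v\ge-1$. If the markers of $v$ are in their prescribed order, then $\chi_v$ is 0 when $v$ is in one of its cells and 1 otherwise.

Take related movers $v,v'$ as in (P2). Let $\psi_{vv'}$ be $\chi_v+\chi_{v'}$ plus three times the number of inverted pairs among their eight markers. This is an affine function with nonnegative integer values. It vanishes exactly when these ten alternatives are ordered as in some $W_A$. By (P2), every linear order therefore satisfies
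$$
\bigl|(\xi_v-x_{v'v})-\xi_v\xi_{v'}\bigr|\le\psi_{vv'},
$$
since the left-hand side never exceeds 1.

Write $F$ as a multilinear polynomial. Each of its quadratic terms $\beta\,\xi_v\xi_{v'}$ involves related movers. Replace that term by
$$
\beta(\xi_v-x_{v'v})+|\beta|\,\psi_{vv'}.
$$
The resulting affine function is at least $F(\xi)\ge0$ on every linear order, and it equals $F(A)$ on $W_A$. Each mover occurs in $O(1)$ terms. A coordinate has a nonzero coefficient only if its two owners are equal or adjacent. If their depths are $p$ and $q$, that coefficient is $O(6^{H-p})=O(n_pn_q)$.

Next replace each coordinate by its average over the $n_pn_q$ pairs of copies. The coefficients become $O(1)$. Nonnegativity on linear orders persists, as is seen by choosing one random copy of every alternative.

Finally replace each $x_{ij}$ by $(1+x_{ij}-x_{ji})/2$. Values on linear orders do not change. The value on a weak order becomes the average over its uniformly random tie-breakings, which is nonnegative. ∎

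### 4.2. The Fractional Point and the Proof

*Proof of Theorem 3.* Let $V=W_\emptyset$, and write $g=\pi_0-\pi x$. By Lemmas 10 and 11, $(\pi,\pi_0)$ is a VI that is tight at $V$, and $\|\pi\|_\infty=O(1)$.

Put $\delta(A)=x^{W_A}-x^V$. For $b\ne o$, with $Z$ ranging over subsets of $Z_b$, define
$$
\mathbf p_b=\sum_{|Z|=3}\delta(Z\cup\{u_{\bar b}\})+\sum_{|Z|=2}\delta(Z\cup\{u_b\}),
$$
$$
\mathbf q_b=3\,\delta(Z_b\cup\{u_{\bar b}\})+3\sum_{|Z|=1}\delta(Z\cup\{u_b\}).
$$
We claim that
$$
\mathbf p_b-\mathbf q_b=\delta(\{u_{\bar b}\})-6\,\delta(\{u_b\}). \tag{8}
$$
By (P1) and $\delta(\emptyset)=0$, it suffices to check (8) on monomials of degree one and two. Table 1 does so. All other monomials vanish on every set involved.

**Table 1.** Monomial counts for (8), where $z,z'\in Z_b$ are distinct.

| | $\xi_{\bar b}$ | $\xi_b$ | $\xi_z$ | $\xi_z\xi_{z'}$ | $\xi_z\xi_{\bar b}$ | $\xi_z\xi_b$ | $\xi_{\bar b}\xi_b$ |
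|---|---|---|---|---|---|---|---|
| $\mathbf p_b$ | 4 | 6 | 6 | 3 | 3 | 3 | 0 |
| $\mathbf q_b$ | 3 | 12 | 6 | 3 | 3 | 3 | 0 |

Define the tie-free point
$$
x^*=x^V+\eta\Bigl(\sum_{b\ne o}3^{|b|-1}\mathbf p_b-\delta(\{u_o\})\Bigr),\qquad \eta=\Bigl(15\sum_{b\ne o}3^{|b|-1}\Bigr)^{-1}.
$$

*Feasibility.* Let $S$ be a set of $k+1$ alternatives. Let $\Lambda$ be the set of leaves $b$ such that $S$ contains no copy of $u_b$. Then $|\Lambda|\ge2^{H-1}$. Write $\Lambda_b$ for the members of $\Lambda$ that begin with $b$, and set
$$
\kappa_b=6^{|b|-1}\frac{|\Lambda_b|}{|\Lambda|}\le3^{|b|-1}.
$$
Multiply (8) by $\kappa_b$ and sum over $b$. The terms at internal non-root nodes cancel, leaving
$$
\sum_{b\ne o}\kappa_b(\mathbf p_b-\mathbf q_b)=\delta(\{u_o\})-\frac{6^H}{|\Lambda|}\sum_{b\in\Lambda}\delta(\{u_b\}).
$$
The last sum vanishes on all pairs within $S$. On these pairs, $x^*$ therefore agrees with
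$$
x^V+\eta\sum_{b\ne o}\Bigl((3^{|b|-1}-\kappa_b)\,\mathbf p_b+\kappa_b\,\mathbf q_b\Bigr).
$$
The vectors $\mathbf p_b$ and $\mathbf q_b$ are nonnegative combinations of vectors $\delta(A)$, with total weights 10 and 15. By the choice of $\eta$, the displayed point is a convex combination of the $x^{W_A}$. Hence $x^*\in Q^n_{k+1}$, and Lemma 2 gives $x^*\in T^n_k$.

*Violation.* The linear part of $g$ takes the value $F(A)$ on $\delta(A)$. By Lemma 10 it vanishes on every $\mathbf p_b$, and
$$
\pi x^*-\pi_0=\eta\,6^H. \tag{9}
$$

*Distance from $V$.* Relocate the movers of a set $A$ one at a time. By (P3) and (7), each of the $n_p$ copies of a mover of depth $p$ crosses $O(n_p)$ alternatives. Thus $\|\mathbf p_b\|_1=O(6^{H-|b|})$ and $\|\delta(\{u_o\})\|_1=O(6^H)$. It follows that
$$
\Delta_V(x^*)=O\Bigl(\eta\sum_{p=0}^H2^p\,3^p\,6^{H-p}\Bigr)=O(\eta H6^H). \tag{10}
$$

Since $H=O(\log k)$, equations (9) and (10) prove the first assertion. The distance from $x^*$ to the polytope is at least $(\pi x^*-\pi_0)/\|\pi\|_\infty$, and $\varphi(x^*)\le\Delta_V(x^*)$. Lastly, $\varphi(x^*)>0$ because every binary point of $Q^n_3$ is a weak order. ∎

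## 5. Additional Insights and a Conjecture

For $n>k\ge3$ we have $P^n_{WO}\subseteq T^n_k\subseteq Q^n_k$. Theorems 2 and 3 therefore give
$$
\sup_n\ \sup_{x}\ \frac{\operatorname{dist}_1(x,P^n_{WO})}{\varphi(x)}=\Theta\Bigl(\frac1{\log k}\Bigr),
$$
whether $x$ ranges over the fractional points of $Q^n_k$ or those of $T^n_k$. The same order holds for the linear ordering polytope and the tie-free points of these relaxations. Indeed, the tie-breaking map in Lemma 11 sends $P^n_{WO}$ onto that polytope, fixes tie-free points, and does not increase $\ell_1$-distances.

The theorems also identify instances that need no branching. For $\pi\ne0$, call $V$ an *$\varepsilon$-sharp* maximizer if
$$
\pi x^V-\pi x^W\ge\varepsilon\|\pi\|_\infty\Delta_V(W)\quad\text{for every weak order }W.
$$
Equivalently, $V$ remains optimal whenever each coefficient changes by at most $\varepsilon\|\pi\|_\infty$. This is an additive counterpart of the stability of Bilu and Linial (2012). For that notion, Makarychev et al. (2014) proved exactness of relaxations of cut problems.

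**Corollary 1 (Exactness).** *Let $0<\varepsilon\le1$ and $k\ge3$.*

*(a) If $\log k>2C_1/\varepsilon$, then for all $n\ge k$ every $\varepsilon$-sharp maximizer is the unique maximizer over $Q^n_k$.*

*(b) If $\log k\le c/(4\varepsilon)$, then for some $n$ there is an objective with an $\varepsilon$-sharp maximizer that is not optimal over $T^n_k$.*

*Proof.* (a) Normalize $\|\pi\|_\infty=1$. The VI $\pi x+\varepsilon\Delta_V(x)\le\pi x^V$ has coefficients of absolute value at most 2. By Theorem 1, every $x\in Q^n_k$ satisfies
$$
\pi x^V-\pi x\ge(\varepsilon-2C_1/\log k)\,\Delta_V(x).
$$

(b) Take $\pi$, $V$ and $x^*$ from Theorem 3, with $\|\pi\|_\infty=1$. That theorem forces $c/\log k\le1$, so $\varepsilon\le1/4$. The objective $\pi x-2\varepsilon\Delta_V(x)$ has coefficients of absolute value at most 2, so $V$ is an $\varepsilon$-sharp maximizer. Its value at $x^*$ exceeds its value at $x^V$ by at least $2\varepsilon\Delta_V(x^*)>0$. ∎

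For consensus ranking, the objective $K$ is the average of $\Delta_W$ over the input rankings $W$. Its coefficients lie in $[-1,1]$, and $\varphi\le K$ on the unit cube. Theorem 2 thus bounds the integrality ratio of $Q^n_k$ by $1+C_2/\log k$, with ties allowed in both input and output. We do not claim that this rate is optimal for that ratio, because $K$ can be much larger than $\varphi$.

Our results measure the strength of the classes proposed by Escobedo and Yasmin, but do not decide which of their members define facets. In addition, Lemma 2 uses the fact that there is only one unfixed group. We expect that further groups do not change the answer.

**Conjecture 1.** *The order $1/\log k$ remains optimal when one imposes every VI that is invariant under permutations within the parts of some partition of $N$ into at most $k$ parts.*

## Appendix A. Proofs of the Probabilistic Lemmas

### A.1. Proof of Lemma 4

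The statement is a weak order version of the sampling theorems cited in Section 1. We prove it by conditioning, in the manner of Raghavendra and Tan (2012).

Given $X$, choose a minimizing weak order uniformly, and let $r_a\in[k]$ be the rank of entry $a$. The variables $Y_a=(X_a,r_a)$ are exchangeable. We have $\Phi_f(X)=\sum_{a<b}\gamma(Y_a,Y_b)$, where $\gamma((i,r),(j,r'))$ is the value of $f_{ij}$ at the state given by the ranks $r,r'$.

Write $I$ for mutual information, and put $q=\lfloor\sqrt k\rfloor$. For $p\le q$, independence of the $X_a$ gives
$$
(k-p)\,I(X_k;Y_{\le p})\le I(X_{>p};Y_{\le p})=I(X_{>p};r_{\le p}\mid X_{\le p})\le p\log k. \tag{11}
$$
Since $r_k$ takes at most $k$ values, it follows that $I(Y_k;Y_{\le q})\le2\log k$. By the chain rule, some $0\le p<q$ satisfies
$$
I(Y_k;Y_{p+1}\mid Y_{\le p})\le 2(\log k)/q. \tag{12}
$$

Given $Y_{\le p}$, the variables $Y_k$ and $Y_{p+1}$ have the same law $\nu$. Let $\alpha=k^{-1/4}\sqrt{\log k}$. By (12) and Pinsker's inequality, their joint law is within expected total variation distance $O(\alpha)$ of $\nu\otimes\nu$. By (11), the first marginal of $\nu$ is within expected distance $O(\alpha)$ of the uniform law on $U$.

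Let $\nu'$ have uniform first marginal and the same conditional rank laws as $\nu$, chosen arbitrarily where undefined. Then
$$
\mathbb E\,\gamma(Y_k,Y_{p+1})\ge\mathbb E\int\gamma\,d(\nu'\otimes\nu')-O(\alpha).
$$
Give each $i\in U$ an independent rank with law $\nu'(\cdot\mid i)$. This defines a random weak order $W$, and the integral equals $2\,\mathbb E f(W)/|U|^2\ge0$. Multiplying by $\binom k2$ completes the proof. ∎

### A.2. Proof of Lemma 5

We use the pivoting argument of Ailon et al. (2008), with the three-way split of Gionis et al. (2006).

Select a state of largest weight for each pair $e$, and let $\beta_e$ be the total weight of the other two states. If neither strict state has weight above $1/2$, the contribution of $e$ to $\varphi(x)$ is one minus the weight of the tie. Otherwise it is at least one minus the weight of the heavier strict state. Hence $\sum_e\beta_e\le\varphi(x)$.

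Call a triple *bad* if its selected states do not form a weak order. Since $x\in Q^n_3$, each bad triple $\tau$ satisfies $\sum_{e\subset\tau}\beta_e\ge1$.

Choose a uniformly random pivot. Place every other alternative before it, in its bucket, or after it, according to the selected states. Recurse on the two sides, and let $V$ be the result. A pair receives an unselected state exactly when it forms a bad triple with the pivot of a call containing all three alternatives. This happens at most once to each pair.

For a bad triple $\tau$, let $p_\tau$ be the probability that one of its members is the pivot of a call containing all three. Each member is equally likely to be that pivot, so $\sum_{\tau\supset e}p_\tau\le3$ for every $e$. The expected number of pairs with an unselected state is therefore
$$
\sum_\tau p_\tau\le\sum_e\beta_e\sum_{\tau\supset e}p_\tau\le3\varphi(x).
$$
Each such pair contributes at most 2 to $\Delta_V(x)$, and any other pair contributes at most $2\beta_e$. Thus $\mathbb E\,\Delta_V(x)\le8\varphi(x)$. ∎

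### A.3. Proof of Lemma 8

We use the bounded differences inequality (McDiarmid, 1989). Suppose that changing one of $k$ independent variables changes a function by at most $\beta$. Then the function deviates from its mean by $\lambda$ or more with probability at most $2\exp(-2\lambda^2/(k\beta^2))$. Fixing up to three variables changes the mean by at most $3\beta$.

For $\psi:U\to[-1,1]$, let
$$
D(\psi)=\max_{I\subseteq U\text{ an interval}}\Bigl|\sum_{a:X_a\in I}\psi(X_a)-\sigma\sum_{j\in I}\psi(j)\Bigr|.
$$
Symmetrize with independent signs, condition on $X$, and sort its entries. Each interval sum becomes a difference of two partial sums, so Doob's inequality gives $\mathbb E\,D(\psi)\le8\sqrt k$. Changing one entry changes $D(\psi)$ by at most 2. Since $t\ge k^{9/10}$, there is an absolute $c'>0$ such that, for large $k$,
$$
\Pr[D(\psi)>t/16]\le\exp(-c'k^{4/5}). \tag{13}
$$
This remains true conditionally on up to three entries.

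For (G1), apply (13) with $\psi=1$.

For (G2), fix $a$ and condition also on $X_a=i$. For each of the three states relative to $i$, apply (13) to the function sending $j$ to the value of $h_{ij}$ in that state, and sending $i$ to 0. Suppose that $W'$ agrees with $V$ on $U\setminus\{i\}$. Apart from $i$ itself, the alternatives in a given state with $i$ then form an interval. Outside the three exceptional events, all such $W'$ satisfy
$$
\sum_b h_{iX_b}(W')\ge\sigma\sum_{j\in U}h_{ij}(W')-\frac{3t}{16}\ge-t,
$$
where the last step uses (4).

For (G3), let $f=h^s+336\,\Omega$. Its terms are bounded by an absolute constant, and Lemma 7 shows that it is nonnegative on weak orders. Lemma 4 gives $\mathbb E\,\Phi_f(X)\ge-O(k^{7/4}\sqrt{\log k})$. Changing one entry changes $\Phi_f$ by $O(k)$, while $t^2\ge k^{9/5}$. For large $k$, condition (G3) therefore fails with conditional probability at most $\exp(-c''k^{3/5})$, where $c''>0$ is absolute.

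The sum of these $3k+2$ failure probabilities is at most $k^{-1/10}\le1/R$ once $k$ exceeds an absolute constant. ∎
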